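\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\size}{size}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\thaus}[2]{\bar{d}_{\mathsf{H}}(#1,#2)}

\begin{document}

\title{Lower bounds for double descriptions of polyhedral
approximations of recession cones}
\author{Claude}
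\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for recession cones of spectrahedral shadows produce an inner approximation given by directions and an outer approximation given by halfspaces. We ask whether two short lists of this kind guarantee a single approximation that has few extreme directions and few facets. They do not. First, there are cones $\I\subseteq\Out$ in $\R^n$, given by $M$ directions and $M$ halfspaces, such that every polyhedral cone between them has $(M/n)^{\Omega(n)}$ extreme directions or facets. This is optimal up to the constant in the exponent, and it is exponential for inputs of linear length. The construction uses real analogues of quantum error-correcting codes. Second, we give explicit spectrahedral cones that can be approximated to within $\varepsilon$ by $O(\varepsilon^{-r/2})$ directions, and also by $O(\varepsilon^{-r/2})$ halfspaces, although every polyhedral $\varepsilon$-approximation has $\Omega(\varepsilon^{-r})$ extreme directions or facets.
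\end{abstract}

\section{Introduction}
A polyhedral cone can be stored as a list of directions or as a list of halfspaces. Sums and projections are immediate in the first form, intersections and membership tests in the second. Many approximation methods need both lists, a so-called double description. This is true of the algorithms of D\"orfler and L\"ohne for recession cones of spectrahedra and their shadows \cite{DL22}, and of their extension to the shadows themselves \cite{DL23}. They collect directions for an inner approximation and halfspaces for an outer one, and they enumerate the vertices of the latter in every iteration. In the experiments of \cite{DL22}, this enumeration is the step that fails.

The conversion of a given description can be expensive, see \cite{ABS97}. In approximation, however, the polyhedron may be chosen. A convex body in $\R^k$ can be approximated to within $\varepsilon$ using $O(\varepsilon^{-(k-1)/2})$ facets \cite{Dud74} or as many vertices \cite{BI75}. Arya, Arya, da Fonseca and Mount \cite{AAFM22} show that one polytope achieves both bounds. In the worst case over all bodies, a double description is therefore no longer than a single one. Their theorem does not address bodies that are easier than the worst case, as many spectrahedra are. For individual bodies, Aubrun and Szarek \cite{AS17} minimize the numbers of vertices and of facets, using a separate polytope for each. Vernicos and Walsh \cite{VW18} minimize the number of flags, which can be large even if both descriptions are short. The nested polytope problem, see \cite{DHM19}, asks for a polytope with few vertices between two given ones and does not count its facets.

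Suppose, then, that a recession cone has an inner approximation with few directions and an outer approximation with few halfspaces. Does it have an approximation with a short double description? We are not aware of earlier work on this question. It has two versions, and we answer both in the negative.

In the first version the new cone has to lie between the two given ones, so that no computed information is lost. If these have $M$ directions and $M$ halfspaces in $\R^n$, converting one of them gives a double description of length $(M/n)^{O(n)}$. We show that in general no intermediate cone does better, apart from the constant in the exponent (Theorem \ref{thm:nested}). In the second version a spectrahedral cone is fixed and any $\varepsilon$-approximation is admitted. We show that the shortest double description can still be as long as the square of the two separate descriptions (Theorem \ref{thm:free}). We do not know whether a larger gap is possible in this version.

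Section \ref{sec:prelim} fixes the notation and states the results we quote. Section \ref{sec:nested} treats the first version and Section \ref{sec:free} the second. These two sections are independent of each other. Section \ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:prelim}
A closed convex cone $K\subseteq\R^n$ is \textit{proper} if it is pointed and has nonempty interior. Its \textit{dual cone} is $K^*=\set{y\mid x\cdot y\geq0\text{ for all }x\in K}$. Matrices carry the trace inner product. We write $e_i$ for unit vectors, $e$ for the all-one vector, $|z|$ for the number of nonzero entries of $z$, and $\Pi_E$ for the orthogonal projection onto a subspace $E$. A \textit{spectrahedral cone} is the solution set of a homogeneous linear matrix inequality. It is a spectrahedron and equals its own recession cone.

Extreme directions are counted up to positive scaling. For a proper polyhedral cone $R$, we denote by $\size R$ the number of its extreme directions plus the number of its facets. The facets of $R$ correspond to the extreme directions of $R^*$. If $G$ is a face of $R$, then the \textit{dual face} $G'=R^*\cap G^\perp$ spans $G^\perp$.

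The \textit{truncated Hausdorff distance} $\thaus{R}{K}$ of two closed convex cones is the Hausdorff distance of their intersections with the unit ball. Equivalently, it is the least $\varepsilon$ such that every point $x$ of either cone is within $\varepsilon\norm{x}$ of the other. As in \cite{DL22}, a polyhedral cone $R$ with $\thaus{R}{K}\leq\varepsilon$ is an \textit{inner} or \textit{outer $\varepsilon$-approximation} of $K$ if $R\subseteq K$ or $K\subseteq R$, respectively. We use the following results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:polar} $\thaus{R^*}{K^*}=\thaus{R}{K}$, see \cite{WW67}. In particular, all cones sufficiently close to a proper cone are proper.
\item\label{f:moreau} Every $z\in\R^n$ is uniquely of the form $z=x-y$ with $x\in K$, $y\in K^*$ and $x\cdot y=0$, see \cite{Mor62}. Here $x$ and $-y$ are the projections of $z$ onto $K$ and $-K^*$. They are $1$-Lipschitz in $z$ and converge locally uniformly when the cones converge.
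\item\label{f:det} If maps $\Phi_\nu\colon\R^n\to\R^n$ with a common Lipschitz constant converge locally uniformly to $\Phi$, then $\int\chi\det D\Phi_\nu\to\int\chi\det D\Phi$ for every continuous $\chi$ with compact support, see \cite[Theorem 8.20]{Dac08}.
\item\label{f:lps} Let $p\equiv1\pmod 4$ and $p'\equiv1\pmod{4p}$ be primes and $\Delta=p+1$. The group $\Gamma=\mathrm{PSL}_2(\mathbb{F}_{p'})$ has a symmetric generating set $\Sigma$ of $\Delta$ elements such that the adjacency operator of the Cayley graph has norm at most $2\sqrt\Delta$ on functions of sum zero, see \cite{LPS88}.
\end{enumerate}

\section{A lower bound for cones between an inner and an outer approximation}\label{sec:nested}
Consider a polygon inscribed in a circle and the polygon formed by the tangents at its vertices. At each point of tangency, an intermediate polygon must either extend along the tangent or have a corner. In a product of $q$ such pairs, this alternative becomes the choice of a subspace of $\R^q$. We add a few directions and halfspaces that exclude every choice with a sparse description.

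\begin{definition}
Two orthogonal subspaces $X,Z\subseteq\R^q$ with $\dim X+\dim Z<q$ form a \textit{$(q,w,d)$-pair} if both are spanned by vectors $h$ with $|h|\leq w$, and $|z|\geq d$ for all $z\in(Z^\perp\setminus X)\cup(X^\perp\setminus Z)$.
\end{definition}

Over a finite field, such a pair is a quantum code of Calderbank--Shor--Steane type \cite{CS96,Ste96} with check weight $w$ and distance at least $d$.

\begin{proposition}\label{prop:cones}
Let a $(q,w,d)$-pair with $w\geq1$ and an integer $N\geq3$ be given. There are proper cones $\I\subseteq\Out\subseteq\R^{3q}$, given by at most $3qN^w$ directions and at most $3qN^w$ halfspaces, respectively, such that $\thaus{\I}{\Out}\leq(\pi/N)^2$ and
\[
\size R\geq(N/2)^d
\]
for every polyhedral cone $R$ with $\I\subseteq R\subseteq\Out$.
\end{proposition}
\begin{proof}
Let $\Theta=\set{2\pi k/N\mid k=1,\dots,N}$. For each angle $\theta$ the vectors
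\[
p(\theta)=(1,\cos\theta,\sin\theta),\quad
f(\theta)=(1,-\cos\theta,-\sin\theta),\quad
t(\theta)=(0,-\sin\theta,\cos\theta)
\]
form an orthogonal basis of $\R^3$, and $p(\theta)\cdot f(\theta')=1-\cos(\theta-\theta')$. Fix a small $\tau>0$. For $J\subseteq\set{1,\dots,q}$, a vector $h\in\R^q$ supported in $J$ and $\theta\in\Theta^J$, define $x(J,h,\theta),y(J,h,\theta)\in(\R^3)^q$ by the blocks
\[
x_i=p(\theta_i)+\tau h_it(\theta_i),\qquad
y_i=f(\theta_i)+\tau h_it(\theta_i)\qquad(i\in J),
\]
all other blocks being zero. Choose bases of $X$ and $Z$ whose members have at most $w$ nonzero entries. Let $\I$ be generated by all $x(\set{i},0,\theta)$ and all $x(J,\pm h,\theta)$, where $h$ is in the basis of $X$ and $J$ is its support. Let $\Out^*$ be generated by the vectors $y$ formed in the same way from the basis of $Z$. Each list has at most $qN+2qN^w$ members.

If $\theta$ and $\theta'$ agree on $J\cap J'$, then two generators satisfy
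\[
x(J,h,\theta)\cdot y(J',h',\theta')=\tau^2\,h\cdot h'=0.
\]
Otherwise the product is at least $1-\cos(2\pi/N)-O(\tau)>0$. Hence $\I\subseteq\Out$. Both cones lie between the $q$-th Cartesian powers of the cones over the inscribed and the circumscribed $N$-gon. Scaling the latter polygon by $\cos^2(\pi/N)$ maps it into the former. Thus the cones are proper and $\thaus{\I}{\Out}\leq\sin^2(\pi/N)$.

Now let $R$ be an intermediate polyhedral cone and fix $\theta\in\Theta^q$. The set
\[
G=\set{x\in R\mid f(\theta_i)\cdot x_i=0\text{ for all }i}
\]
is a face of $R$. It contains every generator of $\I$ whose angles agree with $\theta$. Put $\zeta(x)=(t(\theta_i)\cdot x_i)_{i=1}^q$ and $E=\zeta(\spn G)$. The generators just mentioned show that $X\subseteq E$ and
\[
G^\perp=\set{y\mid p(\theta_i)\cdot y_i=0\text{ for all }i,\ \zeta(y)\in E^\perp}.
\]
On $G$, the halfspaces belonging to a basis vector $h$ of $Z$ and to the angles $\theta$ read $\pm\tau h\cdot\zeta(x)\geq0$. Therefore $E\subseteq Z^\perp$.

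If $E\neq X$, some extreme direction $x$ of $G$ has $\zeta(x)\in Z^\perp\setminus X$. If $E=X$, then $\zeta(G')$ spans $X^\perp\neq Z$, so some extreme direction $y$ of $G'$ has $\zeta(y)\in X^\perp\setminus Z$. In either case we have assigned to $\theta$ an extreme direction of $R$ or $R^*$ with at least $d$ nonzero blocks. A nonzero vector in $\R^3$ is orthogonal to $f(\theta_i)$ for at most two angles $\theta_i$, and likewise for $p(\theta_i)$. So each extreme direction is assigned to at most a fraction $(2/N)^d$ of $\Theta^q$.
\end{proof}

We need pairs with bounded $w$ and with $d$ proportional to $q$. Over finite fields these were first obtained by Panteleev and Kalachev \cite{PK22}. We use the quantum Tanner codes of Leverrier and Z\'emor \cite{LZ22} and the distance argument of \cite{LZ23,DHLV23}. Since we work over $\R$, we give the full proof. The next proposition is the real counterpart of the product expansion of random codes \cite{KP22,DHLV23}, with a dimension count in place of their probability estimates.

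Given subspaces $C_1,C_2\subseteq\R^\Delta$, call a $\Delta\times\Delta$ matrix a \textit{line} if it is supported on one column and this column lies in $C_1$, or on one row and this row lies in $C_2$. The space $C_1\otimes C_2$ consists of the matrices with all columns in $C_1$ and all rows in $C_2$.

\begin{proposition}\label{prop:local}
Let $C_1,C_2\subseteq\R^\Delta$ be independent, uniformly distributed subspaces of fixed codimensions at least $\Delta/4$. Almost surely,
\begin{enumerate}[label=(\roman*)]
\item every nonzero vector of $C_1$ or $C_2$ has at least $\Delta/4$ nonzero entries, and
\item every matrix $z$ orthogonal to $C_1^\perp\otimes C_2^\perp$ is a sum of at most $4800|z|/\Delta$ lines.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $D_i=C_i^\perp$. Almost surely, a vector of $D_i$ can be prescribed arbitrarily on any set of at most $\Delta/4$ coordinates. This implies (i).

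Let $J_1,J_2$ be index sets that omit at most $\Delta/8$ indices each, and let $D_i'=D_i\cap\R^{J_i}$. Call a matrix \textit{sparse} if each of its rows and columns has at most $\Delta/300$ nonzero entries. We claim that almost surely no nonzero sparse $z\in\R^{J_1\times J_2}$ is orthogonal to $D_1'\otimes D_2'$.

By rotation invariance, $D_i'$ is uniformly distributed in $\R^{J_i}$, and its dimension is at least $k=\lceil\Delta/8\rceil$. It therefore suffices to exclude $H_1zH_2\T=0$ for almost all matrices $H_1,H_2$ with $k$ rows. A matrix of rank $\rho\geq1$ is determined by the rows and columns through a nonsingular $\rho\times\rho$ submatrix. So the sparse matrices of rank $\rho$ form a semialgebraic set of dimension at most $\rho\Delta/150$. Fix one of them and put $s=\lceil\min\{\rho,k\}/2\rceil\geq\rho/16$. The matrices $H_1$ for which $H_1z$ has rank less than $s$ have codimension
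\[
(k-s+1)(\rho-s+1)\geq\rho\Delta/32.
\]
For every other $H_1$, the equation imposes at least $sk\geq\rho\Delta/128$ independent linear conditions on $H_2$. Both numbers exceed $\rho\Delta/150$, which proves the claim.

Now let $z$ be as in (ii). Since $(D_1\otimes D_2)^\perp=C_1\otimes\R^\Delta+\R^\Delta\otimes C_2$, it is a sum of $2\Delta$ lines. We may thus assume $|z|\leq\Delta^2/2400$. Call a row or column \textit{dense} if it has more than $\Delta/300$ nonzero entries. There are at most $300|z|/\Delta\leq\Delta/8$ of either kind. Let $J_1$ and $J_2$ index the remaining rows and columns. By the claim, $z$ vanishes on $J_1\times J_2$.

For a dense column, choose $\eta\in D_2$ equal to one at its index and zero at the other dense columns. The equations $\xi\T z\eta=0$, $\xi\in D_1'$, show that this column is orthogonal to $D_1'$. Hence it agrees on $J_1$ with a vector of $C_1$. Subtracting one line for each dense column leaves a matrix that is supported on the dense rows and orthogonal to $D_1\otimes D_2$. Prescribing $\xi\in D_1$ on these rows shows that each of them lies in $C_2$. We have used at most $600|z|/\Delta$ lines.
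\end{proof}

\begin{proposition}\label{prop:code}
There is a constant $w$ such that a $(q,w,q/(2w))$-pair exists for every sufficiently large $q$.
\end{proposition}
\begin{proof}
Fix $\Delta=p+1\geq10^{12}$ as in \ref{f:lps} and put $w=\Delta^2$. Choose $C_1,C_2\subseteq\R^\Sigma$ of dimensions $k=\lceil\Delta/4\rceil$ and $\Delta-k$ such that the conclusions of Proposition \ref{prop:local} hold for both $(C_1,C_2)$ and $(C_1^\perp,C_2^\perp)$. For functions $\xi,\eta$ on $\Gamma$ whose supports have at most $\#\Gamma/\sqrt\Delta$ elements, splitting off the constant parts gives
\begin{equation}\label{eq:mix}
\sum_{g\in\Gamma,\,a\in\Sigma}\xi(g)\eta(ag)\leq3\sqrt\Delta\norm{\xi}\norm{\eta}.
\end{equation}
The same holds with $ga$ in place of $ag$.

Take four copies $V_{00},V_{10},V_{01},V_{11}$ of $\Gamma$ as vertices. A \textit{square} is a triple $(g,a,b)\in\Gamma\times\Sigma\times\Sigma$, with corners $a^igb^j\in V_{ij}$. An \textit{edge} is a pair of corners of a square whose classes differ in one index. Index the coordinates of $\R^q$ by the squares, so that $q=w\,\#\Gamma$. The squares at a vertex are labelled by $(a,b)$ and form a $\Delta\times\Delta$ array. The squares containing an edge form the same row, or the same column, at both of its endpoints.

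Let $X$ be spanned by the copies of $C_1\otimes C_2$ at the vertices of $V_{00}\cup V_{11}$, and $Z$ by the copies of $C_1^\perp\otimes C_2^\perp$ at the vertices of $V_{10}\cup V_{01}$. An array of the first kind and one of the second are disjoint or share exactly one row or column. Hence $X\perp Z$. Moreover, $\dim X+\dim Z\leq4k(\Delta-k)\#\Gamma<q$.

Let $z\in Z^\perp$ with $|z|\leq\#\Gamma$. We show that $z\in X$. Consider families $(\phi_\gamma)$, indexed by the edges, in which $\phi_\gamma\in\R^q$ is a line supported on the squares containing $\gamma$, and
\[
\sum_\gamma\phi_\gamma=0,\qquad\sum_{\gamma\text{ meets }V_{10}}\phi_\gamma\in z+X.
\]
Each edge meets exactly one of $V_{10}$ and $V_{01}$. Decomposing $z$ at the vertices of $V_{10}$ and $-z$ at those of $V_{01}$ therefore gives such a family with at most $9600|z|/\Delta\leq\#\Gamma/\sqrt\Delta$ nonzero members. Choose a family for which $F=\set{\gamma\mid\phi_\gamma\neq0}$ has the least cardinality $m$. Let $d_v$ be the number of edges of $F$ at the vertex $v$.

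Replacing the lines at $v$ by other lines with the same sum preserves both conditions. Indeed, for $v\in V_{10}\cup V_{01}$ neither sum changes. For $v\in V_{00}\cup V_{11}$, the change in the rows is the negative of the change in the columns, so it lies in the copy of $C_1\otimes C_2$ at $v$. Minimality and Proposition \ref{prop:local}(ii) now give
\begin{equation}\label{eq:locmin}
\Bigl|\sum_{\gamma\ni v}\phi_\gamma\Bigr|\geq\frac{\Delta d_v}{4800}\quad\text{for every vertex }v.
\end{equation}

Let $H=\set{v\mid d_v\geq\Delta/16}$. For $\gamma\in F$, the vector $\phi_\gamma$ is nonzero on at least $\Delta/4$ squares, each of which has a second edge in $F$. If $\gamma$ has no endpoint in $H$, then in at least $\Delta/8$ of these squares the edge opposite to $\gamma$ belongs to $F$. Apply \eqref{eq:mix} to the indicator functions of the edges of $F$ with a fixed row or column label, and sum over the labels. This shows that there are at most $3\sqrt\Delta\,m$ pairs of an edge of $F$ and a square in which its opposite edge is in $F$. Hence at most $24m/\sqrt\Delta\leq m/2$ edges of $F$ miss $H$, and $\sum_{v\in H}d_v\geq m/2$.

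Each square counted in \eqref{eq:locmin} has an edge in $F$ that avoids $v$. This edge contains a neighbour $v'$ of $v$, and together with $v$ it determines the square. Apply \eqref{eq:mix} to adjacent vertex classes and use $\#H\leq32m/\Delta$ and $\sum_vd_v^2\leq4\Delta m$. We obtain
\[
\frac{\Delta m}{9600}\leq\sum_{v\in H}\sum_{v'\sim v}d_{v'}
\leq6\sqrt\Delta\Bigl(\#H\sum_vd_v^2\Bigr)^{1/2}\leq68\sqrt\Delta\,m.
\]
As $\sqrt\Delta\geq10^6$, this forces $m=0$, that is, $z\in X$. The argument for $X^\perp\setminus Z$ is the same, with the two kinds of vertices and the two pairs of subspaces interchanged. So $(X,Z)$ is a $(q,w,q/w)$-pair.

By the prime number theorem for arithmetic progressions, for every large $q$ one of the numbers $w\,\#\Gamma$ lies in $[q/2,q]$. Append the missing coordinates and add their unit vectors to $X$. This preserves the lower bound on the supports.
\end{proof}

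\begin{theorem}\label{thm:nested}
There are absolute constants $c,C>0$ with the following property. For all $n\geq C$ and $M\geq Cn$ there are proper cones $\I\subseteq\Out\subseteq\R^n$, where $\I$ is generated by at most $M$ directions and $\Out$ is an intersection of at most $M$ halfspaces, such that every polyhedral cone $R$ with $\I\subseteq R\subseteq\Out$ satisfies
\[
\size R\geq(M/n)^{cn}.
\]
\end{theorem}
\begin{proof}
Let $q=\lfloor n/3\rfloor$ and $N=\lfloor(M/n)^{1/w}\rfloor$. For $C\geq16^w$ we have $N/2\geq(M/n)^{1/(2w)}$. Take the cones given by Propositions \ref{prop:cones} and \ref{prop:code} and multiply both by $\R_+^{n-3q}$. Their descriptions have length at most $nN^w\leq M$. If $R$ lies between them, its face $R\cap(\R^{3q}\times\set{0})$ lies between the original cones and has no larger size. Hence
\[
\size R\geq(N/2)^{q/(2w)}\geq(M/n)^{n/(16w^2)}.\qedhere
\]
\end{proof}

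\begin{remark}
The choice $R=\I$ has size at most $M+\binom{M}{n-1}=(M/n)^{O(n)}$. Thus the theorem is optimal up to the value of $c$ in the whole range $M\geq Cn$. For $M=\lceil Cn\rceil$, two lists of linear length admit only intermediate cones of exponential size. The cones $\I$ and $\Out$ are inner and outer $(\pi/N)^2$-approximations of every recession cone between them.
\end{remark}

\section{A lower bound for all approximations of a spectrahedral cone}\label{sec:free}
The preceding argument relies on exact incidences, which an arbitrary $\varepsilon$-approximation need not respect. In this section the obstruction comes from the curvature of a fixed cone.

Fix $r\geq3$. Let $u_0=e$ and $u_i=e_i$, $i=1,\dots,r$, so that any $r$ of these vectors form a basis of $\R^r$. Unless stated otherwise, $i$ and $j$ range over $0,\dots,r$. Put $\A(a)=\sum_ia_iu_iu_i\T$ and $n=r^2+2r+2$. In $\R^n=\R^{r+1}\times\R^{r\times r}\times\R^{r+1}$ we consider the proper spectrahedral cone
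\begin{equation}\label{eq:K}
K=\set{(a,P,b)\;\middle|\;a\geq0,\
\begin{pmatrix}\A(a)&Pu_j\\(Pu_j)\T&b_j\end{pmatrix}\succcurlyeq0\text{ for all }j}.
\end{equation}
Inequalities of this form are familiar from multi-load truss design \cite{BN01}, where $a$ lists bar volumes and $b_j$ bounds the compliance under the load $Pu_j$. All constants in this section may depend on $r$.

For $\beta,\eta\in\R^r$ define
\[
x_i(\beta)=\bigl(e_i,\;u_i\beta\T,\;((\beta\T u_j)^2)_j\bigr),\qquad
y_j(\eta)=\bigl(((u_i\T\eta)^2)_i,\;-2\eta u_j\T,\;e_j\bigr).
\]
Then
\begin{equation}\label{eq:slack}
x_i(\beta)\cdot y_j(\eta)=(\beta\T u_j-u_i\T\eta)^2.
\end{equation}
For $Y\in\R^{r\times r}$ put $x(a,Y)=\sum_ia_ix_i(Y\T u_i)$ and $y(c,Y)=\sum_jc_jy_j(Yu_j)$. We name the blocks of primal and dual vectors by
\[
x=(a(x),P(x),\ast),\qquad y=(\ast,-2Q(y),c(y)).
\]
Thus $P(x(a,Y))=\A(a)Y$ and $Q(y(c,Y))=Y\A(c)$.

\begin{proposition}\label{prop:upper}
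It holds that
\begin{align*}
K&=\set{x(a,Y)+(0,0,s)\mid a,s\geq0,\ Y\in\R^{r\times r}},\\
K^*&=\set{y(c,Y)+(s,0,0)\mid c,s\geq0,\ Y\in\R^{r\times r}}.
\end{align*}
Moreover, $K$ has an inner $\varepsilon$-approximation with $O(\varepsilon^{-r/2})$ extreme directions and an outer one with $O(\varepsilon^{-r/2})$ facets.
\end{proposition}
\begin{proof}
By the Schur complement, the matrix inequalities in \eqref{eq:K} say that $P=\A(a)Y$ for some $Y$ and $b_j\geq\sum_ia_i(u_i\T Yu_j)^2$. This is the first formula. The isomorphism $(a,P,b)\mapsto(b,-2P\T,a)$ therefore maps $K$ onto the right-hand side of the second formula, which is thus closed. Its dual is given by $a\geq0$ and $\eta\T\A(a)\eta-2\eta\T Pu_j+b_j\geq0$ for all $\eta$ and $j$, so it equals $K$. This proves the second formula.

For $\omega=(t,\beta)\in\R^{r+1}$, the point $\hat x_i(\omega)=(t^2e_i,tu_i\beta\T,((\beta\T u_j)^2)_j)$ lies in $K$ and depends linearly on $\omega\omega\T$. Let $W$ be the set of corners of those cubes of a grid of mesh $h$ that meet the unit sphere. It has $O(h^{-r})$ elements. Every unit vector $\omega$ is the mean of a random $\omega'\in W$ at distance $O(h)$. Hence $\hat x_i(\omega)$ is within $O(h^2)$ of the mean of $\hat x_i(\omega')$.

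The points $\hat x_i(\omega)$ with $\norm{\omega}=1$ and the points $(0,0,e_j)$ generate $K$, and each of them satisfies $\sum a_i+\sum b_j\geq1$. A unit vector of $K$ is thus a combination of them with bounded sum of coefficients. So the points $\hat x_i(\omega')$, $\omega'\in W$, and $(0,0,e_j)$ generate an inner $O(h^2)$-approximation. The outer approximation follows from \ref{f:polar}, since $K^*$ is isomorphic to $K$.
\end{proof}

We next isolate the algebraic obstruction. On $\R^{r\times r}$ consider the positive semidefinite operators $L_iY=u_iu_i\T Y$ and $L_j'Y=Yu_ju_j\T$, with ranges
\[
U_i=\set{u_i\beta\T\mid\beta\in\R^r},\qquad
U_j'=\set{\eta u_j\T\mid\eta\in\R^r}.
\]
For operators $S,T$ on $\R^{r\times r}$ define the form of degree $r^2$
\[
p_{S,T}(a,c)=\det\Bigl(\sum_ia_iSL_i+\sum_jc_jTL_j'\Bigr).
\]

\begin{proposition}\label{prop:algebra}
There is a monomial $a^\alpha c^{\alpha'}$ with positive coefficient in $p_{I,I}$ such that no subspace $E\subseteq\R^{r\times r}$ satisfies
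\begin{equation}\label{eq:meet}
\dim(E\cap U_i)\geq\alpha_i,\qquad\dim(E^\perp\cap U_j')\geq\alpha_j'\qquad\text{for all }i,j.
\end{equation}
\end{proposition}
\begin{proof}
By the Cauchy--Binet formula, the coefficient of $a^\alpha c^{\alpha'}$ is positive if some basis of $\R^{r\times r}$ consists of $\alpha_i$ matrices $u_ie_k\T$ for each $i$ and $\alpha_j'$ matrices $e_ku_j\T$ for each $j$. With $e_{r+1}=e_1$, consider
\[
u_ie_i\T\ (1\leq i\leq r),\qquad e_{j+1}u_j\T\ (1\leq j\leq r),\qquad u_0e_2\T,\qquad e_2u_0\T.
\]
The first $2r$ matrices are distinct matrix units, and they vanish at the positions $(1,2)$ and $(2,3)$ because $r\geq3$. At these positions the last two have the entries $1,0$ and $0,1$. So the matrices are independent, and we extend them to a basis by matrix units. This yields a monomial in which all exponents are positive.

Suppose that \eqref{eq:meet} holds. Put $E_i=\set{\beta\mid u_i\beta\T\in E}$ and $E_j'=\set{\eta\mid\eta u_j\T\in E^\perp}$. Then $(\beta\T u_j)(u_i\T\eta)=0$ on $E_i\times E_j'$. Hence every pair $(i,j)$ satisfies $u_j\perp E_i$ or $u_i\perp E_j'$. Since $\alpha_i\geq1$, at most $r-\alpha_i$ of the $u_j$ are orthogonal to $E_i$, and similarly for $E_j'$. This gives the contradiction
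\[
(r+1)^2\leq\sum_i(r-\alpha_i)+\sum_j(r-\alpha_j')=r^2+2r.\qedhere
\]
\end{proof}

For every extreme direction $x$ of $K$, the vector $a(x)$ has at most one nonzero entry, and the same holds for $c(y)$ and $K^*$. Nearby polyhedral cones cannot have both properties, even approximately. The proof combines the weak continuity of determinants with a sign condition, as is done in the theory of compensated compactness.

\begin{proposition}\label{prop:mixed}
There is $\delta>0$ such that every polyhedral cone $R$ with $\thaus{R}{K}\leq\delta$ is proper and has one of the following properties.
\begin{enumerate}[label=(\roman*)]
\item For some unit extreme direction $x$ of $R$, two entries of $a(x)$ are at least $\delta$.
\item For some unit extreme direction $y$ of $R^*$, two entries of $c(y)$ are at least $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Otherwise there are proper polyhedral cones $R_\nu\to K$ that violate (i) and (ii) with $\delta=1/\nu$. We construct a subspace satisfying \eqref{eq:meet}. Write $z=x_\nu(z)-y_\nu(z)$ for the decomposition \ref{f:moreau} with respect to $R_\nu$.

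\emph{Cells and their types.}
By \ref{f:moreau}, the cones $G-G'$, where $G$ is a face of $R_\nu$, cover $\R^n$ and have disjoint interiors. Triangulate each $G$ and $G'$ without new directions. This tiles $\R^n$ by simplicial cones
\[
\sigma=\cone\set{x^1,\dots,x^m,-y^1,\dots,-y^{n-m}},
\]
called \textit{cells}. The $x^k$ and $y^l$ are extreme directions of $R_\nu$ and $R_\nu^*$, and $x^k\cdot y^l=0$.

For $a,c>0$ put $z(a,Y,c)=x(a,Y)-y(c,Y)$. By \eqref{eq:slack}, this is the decomposition \ref{f:moreau} with respect to $K$. So $(a,Y,c)$ is a locally Lipschitz function of $z(a,Y,c)$, and the parametrization is a diffeomorphism onto an open subset of $\R^n$. Let $\Omega$ be the image of the box in which $a$ and $c$ have entries in $[1,2]$ and $Y$ has entries in $[0,1]$. From now on we consider only cells that meet $\Omega$. In each of them we choose a point $z_\sigma=z(a_\sigma,Y_\sigma,c_\sigma)\in\Omega$.

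By Proposition \ref{prop:upper} and \eqref{eq:slack}, a vector of $K$ orthogonal to $y(c,Y)$, where $c>0$, has the form $x(a,Y)$ with $a\geq0$. Each $x^k$ is orthogonal to $y_\nu(z_\sigma)=y(c_\sigma,Y_\sigma)+o(1)$. Along any subsequence on which $x^k/\norm{x^k}$ and the parameters converge, the limit is therefore some $x(a,Y)$ with $a\neq0$. Since (i) fails, $a$ has exactly one nonzero entry. The same reasoning applies to $y^l$. Scale the generators so that the entries of $a(x^k)$ and of $c(y^l)$ sum to one. Then, uniformly over the cells,
\begin{equation}\label{eq:types}
x^k=x_{i(k)}(Y_\sigma\T u_{i(k)})+o(1),\qquad
y^l=y_{j(l)}(Y_\sigma u_{j(l)})+o(1)
\end{equation}
for suitable indices $i(k)$ and $j(l)$. For large $\nu$ all indices occur, because $a_\sigma,c_\sigma\geq e$. We say that $\sigma$ has \textit{type} $(\alpha,\alpha')$ if each $i$ occurs $\alpha_i+1$ times among the $i(k)$ and each $j$ occurs $\alpha_j'+1$ times among the $j(l)$.

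Let $v_\sigma$ be the absolute value of the determinant of the scaled generators. The simplices spanned by the origin and these generators have disjoint interiors and lie in a fixed ball. Hence
\begin{equation}\label{eq:mass}
\sum_\sigma v_\sigma=O(1).
\end{equation}

\emph{Jacobians on a cell.}
Let $S,T$ be commuting positive definite operators on $\R^{r\times r}$. Define
\[
\Phi_\nu^{S,T}(z)=\bigl(a(x),\;S\,P(x)+T\,Q(y),\;-c(y)\bigr),\qquad x=x_\nu(z),\ y=y_\nu(z),
\]
and define $\Phi^{S,T}$ in the same way for $K$. On a cell $\sigma$, with $\Lambda=\spn\set{x^1,\dots,x^m}$, the map $\Phi_\nu^{S,T}$ coincides with the linear map
\[
\Psi^{S,T}=D_1\Pi_\Lambda+D_2\Pi_{\Lambda^\perp},\qquad
D_1=\diag(I,S,0),\quad D_2=\diag(0,T/2,I).
\]
Its determinant $J_\sigma(S,T)$ is bounded independently of $\sigma$ and $\nu$, and it is nonnegative. To see the latter, replace the zero blocks by small positive multiples of $I$. Then $D=D_2^{-1}D_1$ is positive definite, and $D\Pi_\Lambda+\Pi_{\Lambda^\perp}$ is block triangular with positive definite diagonal blocks. Now pass to the limit.

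Suppose that $J_\sigma(I,I)>0$, and put
\[
E_\sigma=\set{P(x)\mid x\in\Lambda,\ a(x)=0},\qquad
E_\sigma'=\set{Q(y)\mid y\in\Lambda^\perp,\ c(y)=0}.
\]
These spaces are orthogonal because $x\cdot y=0$. Their sum is $\R^{r\times r}$ because $\Psi^{I,I}$ is onto. Thus $E_\sigma'=E_\sigma^\perp$. The map $\Psi^{S,T}(\Psi^{I,I})^{-1}$ leaves the first and third blocks unchanged and acts on $\set{0}\times\R^{r\times r}\times\set{0}$ as $S\Pi_{E_\sigma}+T\Pi_{E_\sigma^\perp}$. Consequently,
\begin{equation}\label{eq:ratio}
J_\sigma(S,T)=J_\sigma(I,I)\det\bigl(S\Pi_{E_\sigma}+T\Pi_{E_\sigma^\perp}\bigr).
\end{equation}

\emph{Comparison of coefficients.}
Fix a continuous $\psi\geq0$ supported in $[0,1]^{r\times r}$ with integral one. For a continuous $\varphi$ supported in $[1,2]^{2r+2}$, let $\chi(z(a,Y,c))=\varphi(a,c)\psi(Y)$, and let $\chi=0$ outside $\Omega$. We have
\[
\Phi^{S,T}(z(a,Y,c))=\bigl(a,\;S(\A(a)Y)+T(Y\A(c)),\;-c\bigr).
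\]
So \ref{f:det} and a change of variables give
\begin{equation}\label{eq:limit}
\sum_\sigma J_\sigma(S,T)\int_\sigma\chi\;\longrightarrow\;\int\varphi\,p_{S,T}\,da\,dc.
\end{equation}
Here the orientation sign is constant, since the parameter domain is connected, and it does not depend on $S,T$. It is positive because $J_\sigma(I,I)\geq0$ and $p_{I,I}>0$.

Write the points of $\sigma$ as $\sum\lambda_kx^k-\sum\mu_ly^l$. On the support of $\chi$, the coefficients are bounded by our scaling. By \eqref{eq:types}, such a point equals $z(a,Y_\sigma,c)+o(1)$, where $a_i=\sum_{i(k)=i}\lambda_k$ and $c_j=\sum_{j(l)=j}\mu_l$. Summing $s+1$ nonnegative variables maps Lebesgue measure to the measure with density $t^s/s!$. Thus, uniformly over the cells of type $(\alpha,\alpha')$,
\[
\int_\sigma\chi=v_\sigma\Bigl(\frac{\psi(Y_\sigma)}{\alpha!\,\alpha'!}\int\varphi\,a^\alpha c^{\alpha'}\,da\,dc+o(1)\Bigr).
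\]
By \eqref{eq:mass}, the error terms contribute $o(1)$ to \eqref{eq:limit}. There are finitely many types, their monomials are linearly independent, and $\varphi$ is arbitrary. For every type we conclude that
\begin{equation}\label{eq:coeff}
\sum_{\sigma\text{ of type }(\alpha,\alpha')}\frac{v_\sigma\psi(Y_\sigma)}{\alpha!\,\alpha'!}J_\sigma(S,T)
\;\longrightarrow\;[a^\alpha c^{\alpha'}]\,p_{S,T},
\end{equation}
where the brackets denote the coefficient.

\emph{The limiting subspace.}
Take $(\alpha,\alpha')$ from Proposition \ref{prop:algebra}. For $S=T=I$, place each positive summand of \eqref{eq:coeff} as a point mass at $E_\sigma$. The set of subspaces of $\R^{r\times r}$ is compact, so a subsequence of these measures converges weakly to a measure $\rho$. Its mass is $[a^\alpha c^{\alpha'}]\,p_{I,I}>0$. By \eqref{eq:ratio}, and since the omitted cells have $J_\sigma(S,T)\geq0$,
\[
\int\det(S\Pi_E+T\Pi_{E^\perp})\,d\rho(E)\leq[a^\alpha c^{\alpha'}]\,p_{S,T}.
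\]
Choose $T=I$ and $S=I-(1-\tau)\Pi_{U_i}$ with $\tau\downarrow0$. As $SL_i=\tau L_i$, the right-hand side is $O(\tau^{\alpha_i})$. The integrand is the product of the numbers $1-(1-\tau)\lambda$, where $\lambda\in[0,1]$ runs through the eigenvalues of $\Pi_E\Pi_{U_i}$ on $E$. Exactly $\dim(E\cap U_i)$ of them equal one. If this dimension is less than $\alpha_i$, the integrand divided by $\tau^{\alpha_i}$ tends to infinity. Fatou's lemma therefore gives $\dim(E\cap U_i)\geq\alpha_i$ for $\rho$-almost every $E$. The choice $S=I$, $T=I-(1-\tau)\Pi_{U_j'}$ gives $\dim(E^\perp\cap U_j')\geq\alpha_j'$ in the same way. Hence $\rho$-almost every $E$ satisfies \eqref{eq:meet}, which is impossible.
\end{proof}

The automorphisms of $K$ turn this qualitative statement into a count.

\begin{theorem}\label{thm:free}
Let $r\geq3$ and let $K\subseteq\R^{r^2+2r+2}$ be the cone \eqref{eq:K}. Then $K$ has an inner $\varepsilon$-approximation with $O(\varepsilon^{-r/2})$ extreme directions and an outer one with $O(\varepsilon^{-r/2})$ facets. However, there is $c_r>0$ such that, for all sufficiently small $\varepsilon$, every polyhedral cone $R$ with $\thaus{R}{K}\leq\varepsilon$ satisfies
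\[
\size R\geq c_r\,\varepsilon^{-r}.
\]
\end{theorem}
\begin{proof}
The upper bounds are contained in Proposition \ref{prop:upper}. For $Y\in[0,1]^{r\times r}$ and $0<h\leq1$ define the linear map
\[
g(a,P,b)=\Bigl(a,\;\frac{P-\A(a)Y}{h},\;
\Bigl(\frac{b_j-2u_j\T Y\T Pu_j+u_j\T Y\T\A(a)Yu_j}{h^2}\Bigr)_j\Bigr).
\]
It sends $x_i(\beta)$ to $x_i((\beta-Y\T u_i)/h)$ and rescales $(0,0,e_j)$, so $gK=K$. Moreover, $\norm{g}\norm{g^{-1}}\leq C_0h^{-2}$ for a constant $C_0$. Hence $\thaus{gR}{K}\leq C_0\varepsilon h^{-2}$. Fix a small constant $\delta'\leq\delta$ and put $h=(C_0\varepsilon/\delta')^{1/2}$. Then Proposition \ref{prop:mixed} applies to $gR$ for every $Y$.

In case (i), there is an extreme direction $x$ of $R$ with $\norm{gx}=1$ such that two entries of $a=a(x)=a(gx)$, say those with indices $i$ and $k$, are at least $\delta$. All entries are at least $-\delta'$, because $gx$ is within $\delta'$ of $K$. Therefore
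\[
\A(a)\succcurlyeq\delta(u_iu_i\T+u_ku_k\T)-\delta'\A(e).
\]
If $\delta'$ is small enough, the second largest eigenvalue satisfies $\lambda_2(\A(a))\geq\delta'$. Together with $\norm{P(gx)}\leq1$, this yields
\begin{equation}\label{eq:serve}
\lambda_2(\A(a(x)))>0,\qquad
\norm{P(x)-\A(a(x))Y}\leq\frac{h}{\delta'}\,\lambda_2(\A(a(x))).
\end{equation}
This condition does not depend on the scaling of $x$. For fixed $x$, let $\xi_1,\xi_2$ be orthonormal eigenvectors for the two largest eigenvalues. Then \eqref{eq:serve} confines each of $Y\T\xi_1$ and $Y\T\xi_2$ to a ball of radius $h/\delta'$ in $\R^r$. So it holds on a subset of $[0,1]^{r\times r}$ of measure $O(h^{2r})$.

In case (ii), the direction is $y'=g^{-\mathsf{T}}y$ for an extreme direction $y$ of $R^*$, and
\[
c(y')=h^2c(y),\qquad Q(y')=h\bigl(Q(y)-Y\A(c(y))\bigr).
\]
Using \ref{f:polar}, we find as before that $\lambda_2(\A(c(y)))>0$ and
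\[
\norm{Q(y)-Y\A(c(y))}\leq\frac{h}{\delta'}\,\lambda_2(\A(c(y))).
\]
For fixed $y$, this again holds on a set of measure $O(h^{2r})$.

The sets belonging to the extreme directions of $R$ and $R^*$ cover the unit cube. Their number is therefore at least a positive constant times $h^{-2r}=(\delta'/C_0)^r\varepsilon^{-r}$.
\end{proof}

\section{Examples}\label{sec:ex}
We give a concrete instance of each construction and then compare the two versions of the question.

\begin{example}
The constant $w$ in Proposition \ref{prop:code} is very large. Kitaev's toric code \cite{Kit03} gives a weaker rate with small constants. Consider the square grid on an $L\times L$ torus, $L\geq3$, with one coordinate for each of its $2L^2$ oriented edges. Let $X$ be spanned by the boundaries of the squares and $Z$ by the coboundaries of the vertices. Both have dimension $L^2-1$. A circulation outside $X$ has nonzero flow through each of $L$ disjoint parallel cuts, and the same argument applies to the dual grid. So this is a $(2L^2,4,L)$-pair. Proposition \ref{prop:cones} gives cones in $\R^{6L^2}$ with descriptions of length at most $6L^2N^4$, between which every polyhedral cone has size at least $(N/2)^L$.
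\end{example}

\begin{example}
For $r=3$, the cone \eqref{eq:K} lies in $\R^{17}$ and is defined by a pencil of size $20$. Either $O(\varepsilon^{-3/2})$ directions or $O(\varepsilon^{-3/2})$ halfspaces suffice, while a double description has length $\Omega(\varepsilon^{-3})$. Algorithm 2 of \cite{DL22} stores the halfspaces of its outer approximation and enumerates its extreme directions. On this input it therefore needs $\Omega(\varepsilon^{-3})$ steps, however the cuts are selected.
\end{example}

\begin{example}
The $q$-th power of the cone over a disc is approximated to within $O(N^{-2})$ by the $q$-th power of the cone over a regular $N$-gon. This approximation has more than $N^q$ faces, but its size is only $2qN$. A large number of faces thus does not imply a lower bound of the kind proved here. The cones of Proposition \ref{prop:cones} are equally close to the same spectrahedral cone, so the nesting in Theorem \ref{thm:nested} is essential for that construction.
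\end{example}

We do not claim that the exponent $r$ in Theorem \ref{thm:free} is optimal; the upper bound from \cite{AAFM22} has the exponent $r+r^2/2$. Whether a gap occurs for the cone of positive semidefinite matrices itself also remains open. The proof of Proposition \ref{prop:mixed} does not cover that case, because it uses that the faces $\set{x(a,Y)\mid a\geq0}$ and their dual faces are simplicial.

\end{document}
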